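# Sample Complexity of Semi-Lazy Feature Learning Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-lazy regime, $m$ features are affine in the trained parameters and a last layer combines them by ridge regression. We ask how many samples $n$ are needed, with the best possible architecture, to learn a signal which is one of $D\gg m$ orthonormal functions. A dimension count gives $n\gtrsim D$ for the unconstrained ("free") dynamics, and $n\gtrsim D/m^2$ for any semi-lazy architecture trained by gradient steps. We show that the second bound is sharp up to logarithms for $m\le D^{1/3}$, when the functions are Gaussian coordinates or are uniformly bounded. On an explicit architecture, the streaming process, started from small random weights and stopped early, succeeds with $O(D\log^2D/m^2)$ samples. In the Gaussian case a large step size removes the logarithms when $m\le D^{1/3-\nu}$, for any fixed $\nu>0$. We then show that stationary states cannot match this gain. For Gaussian inputs and any feature matrix linear in its parameters, all stationary predictors of the training loss with weight decay lie close to one subspace of dimension $O(m(n+m))$, fixed before the data are drawn. They therefore need $n\gtrsim D/m$ when $m\ll\sqrt D$, which is sharp for noiseless labels. The proof rests on a matrix-valued effective ridge penalty.

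## 1 Introduction

A network in the lazy regime is a kernel method [2, 3], and it inherits the curse of dimensionality. A kernel method that can learn each of $D$ orthonormal functions needs of order $D$ samples [4, 5, 6]. For Fourier modes at a fixed resolution, $D$ is exponential in the input dimension.

Furtlehner [1] introduced a minimal way out of the lazy regime, which he called semi-lazy. The features are linearized in their parameters, while the last layer solves a ridge regression on the current batch. For an unconstrained feature matrix he derived an autonomous dynamics, in which the signal enters the span of the features and condenses on the strongest mode of their population matrix. His experiments use training sets of size proportional to $mD$, where $m$ (his $N_f$) is the number of features. He points out that $D$ may be prohibitively large, and suggests that structure in the feature matrix, such as weight sharing, could make the process efficient [1, Sections 4.2 and 5]. How much any such structure can help is left open.

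Earlier results describe the two extremes. Warmuth, Kotłowski and Amid [7] extend the kernel lower bound to fully connected two-layer linear networks. They also show that a diagonal network, with one hidden unit for each of the $D$ functions, escapes it. Other separations between gradient training and kernels or initial features use features that are nonlinear in their parameters [8, 9, 10]. Bilinear models arise as limits of wide linear networks with a bottleneck [11], and closed-form last layers are used in practice [12]. To our knowledge, the dependence of the sample complexity on $m$, optimized over architectures, has not been determined.

In this work we obtain three different scales. For $m\le D^{1/3}$ they are as follows.

| Process | Samples needed | At $m=D^{1/3}$ |
|---|---|---|
| Free dynamics, or any scalar tangent kernel | at least of order $D$ | $D$ |
| Stationary states with weight decay, best linear architecture (Gaussian inputs, no noise) | of order $D/m$ | $D^{2/3}$ |
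| Streaming with early stopping, best architecture (Gaussian or bounded functions) | $D/m^2$, up to $\log^2D$ | $D^{1/3}$ |

Section 2 defines the process and adapts the classical dimension count, which gives the first line and the lower bound in the third. The two main results follow. In Section 3 we construct an architecture on which the process of [1], with a finite step size, realizes the gain $m^2$. In Section 4 we extend the effective coupling of [1] to a matrix and use it to show that stationary states gain only a factor $m$. All statements hold at finite size and use no random matrix approximation. The probabilistic estimates are in the appendices.

## 2 From the lazy to the semi-lazy regime

### 2.1 The learning process

Let $\phi=(\phi_1,\dots,\phi_D)$ be orthonormal in $L^2$ of the input distribution. The data are independent pairs $(x,y)$ with
$$y=\phi_j(x)+\mathcal N(0,\sigma^2),\qquad 0\le\sigma\le1,$$
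where $j$ is unknown and the noise is independent of $x$. The excess test error of a predictor $\hat f$ is $\mathcal E=\|\hat f-\phi_j\|_{L^2}^2$. We distinguish two cases.

- The *Gaussian case* is $\phi(x)=x\sim\mathcal N(0,I_D)$, the linear model of [1].
- The *bounded case* is $|\phi_i|\le\kappa$ for all $i$. It includes Fourier modes and parities.

A semi-lazy architecture is a map
$$F(x|\theta)=F_0(x)+J(x)\theta\in\mathbb R^m,\qquad\theta\in\mathbb R^P,$$
with entries in $L^2$. It may depend on $\phi$ but not on $j$, and $P$ is arbitrary. The predictor is $w^\top F(x|\theta)$, and the loss on a batch of size $N$ is
$$\mathcal L(w,\theta)=\frac12|w|^2+\frac{\alpha}{2N}\sum_{i=1}^N\bigl(y_i-w^\top F(x_i|\theta)\bigr)^2.$$
The *streaming process* draws a fresh batch at each time $t$ and sets
$$w_t=\arg\min_w\mathcal L(w,\theta_t),\qquad\theta_{t+1}=\theta_t-\eta\nabla_\theta\mathcal L(w_t,\theta_t).\tag{2.1}$$
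We write $n$ for the total number of samples, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.2 Dimension counting

The tangent kernel $K(x,x')=J(x)J(x')^\top$ takes values in the $m\times m$ matrices. Let $s\le m^2$ be the dimension of the span of its values.

We call *gradient method* any procedure that starts from a point $\theta_0$ independent of $j$ and returns parameters of the form
$$\theta=\theta_0+\sum_{i=1}^nJ(x_i)^\top c_i,\qquad c_i\in\mathbb R^m .$$
This includes (2.1). It also allows any other loss of the features, any step sizes, momentum and reuse of the data. Following [1], let $r_j$ be the squared norm of the projection of the signal $\phi_j$ on the span of the learned features. Every last layer has $\mathcal E\ge1-r_j$.

**Theorem 1.** *For any orthonormal system, semi-lazy architecture and gradient method,*
$$\frac1D\sum_{j=1}^D\mathbb E\,r_j\le\frac{m+sn}{D}.$$
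*Hence, if $\mathcal E\le\varepsilon$ with probability at least $1-\varepsilon$ for every $j$, where $0<\varepsilon<1$, then $m+sn\ge(1-\varepsilon)^2D$.*

*Proof.* This is the argument of [4, 5, 6], applied to a matrix-valued kernel. Write $K=\sum_{l=1}^sk_l(x,x')M_l$ in a basis $M_1,\dots,M_s$ of the span. We have
$$F(\cdot|\theta)=F(\cdot|\theta_0)+\sum_iK(\cdot,x_i)c_i .$$
So every learned feature lies in the span $V$ of the $m$ initial features and the $sn$ functions $k_l(\cdot,x_i)$. Use the same inputs and the same $\theta_0$ for all $j$. Then $V$ does not depend on $j$, and Bessel's inequality gives $\sum_jr_j\le\sum_j\|P_V\phi_j\|_{L^2}^2\le\dim V$. ∎

### 2.3 Special cases

*Scalar kernels.* In the free dynamics, $\theta$ is the whole $m\times D$ feature matrix. Then $K(x,x')=\phi(x)^\top\phi(x')\,I_m$, so $s=1$. The limiting tangent kernel of a fully connected network is also a multiple of the identity [2]. For $m\ll D$, the alignment described in [1] thus requires of order $D$ samples, as a kernel method does. For linear networks this is essentially contained in [7].

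*Block architectures.* Let each feature be a free combination of its own block of $D/m$ functions. Then $K$ is diagonal and $s\le m$, so the gain is at most $m$. A gain of $m^2$ has to come from the off-diagonal entries of $K$.

## 3 Learning dynamics with a structured feature matrix

### 3.1 The architecture

Let $6\le m\le D^{1/3}$ and let $p$ be the largest prime not exceeding $m/2$. Then $p$ is odd, and $p>m/4$ by Bertrand's postulate. Identify $\mathbb C^p$ with a subspace of $\mathbb R^m$ and consider the $p^2$ unit vectors
$$u_k=p^{-1/2}\bigl(e^{2\pi i(k_1l^2+k_2l)/p}\bigr)_{l\in\mathbb Z_p},\qquad k=(k_1,k_2)\in\mathbb Z_p^2 .$$
These are the chirps used to build mutually unbiased bases [13]. For the real scalar product they satisfy the classical bound
$$\sum_k\langle u_k,v\rangle^4\le2|v|^4.\tag{3.1}$$
Indeed, for $v\in\mathbb C^p$, the fourth powers of the moduli of the Hermitian products sum to $\sum v_{l_1}v_{l_2}\bar v_{l_3}\bar v_{l_4}$. This sum runs over $l_1+l_2=l_3+l_4$ and $l_1^2+l_2^2=l_3^2+l_4^2$ in $\mathbb Z_p$, which forces $\{l_1,l_2\}=\{l_3,l_4\}$.

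Split $\{1,\dots,D\}$ into $p^2$ nearly equal blocks, of size at most $L=\lceil D/p^2\rceil\le17D/m^2$. Write $g^{(k)}$ for block $k$ of a vector $g\in\mathbb R^D$. The architecture is
$$F(x|\theta)=\sum_ku_k\,\langle\theta^{(k)},\phi^{(k)}(x)\rangle=F(\theta)\phi(x),\qquad\theta\in\mathbb R^D.\tag{3.2}$$
It consists of a trainable diagonal layer followed by a fixed linear map onto $m$ units. Packing about $m^2$ quantities into $m$ units is familiar from computation in superposition [14]. Here the difficulty is to make gradient descent exploit it.

Rescaling $\theta$, $w$ and $\eta$ reduces any $\alpha$ to $\alpha=1$, which we assume in this section.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $\varepsilon$ (and on $\kappa$ in the bounded case), such that the following holds for $D\ge C$ and $6\le m\le D^{1/3}$. In the Gaussian case let $\eta\in[\varepsilon,D]$ and $\chi=1$. In the bounded case let $\eta\in[\varepsilon,1]$ and $\chi=\log D$. Put $\tau=\log D/\log(1+\eta)$ and assume*
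$$N\ge C\Bigl(\frac{\chi D}{m^2}+m(1+\eta)^2\tau\Bigr).\tag{3.3}$$
*Run (2.1) on the architecture (3.2) from $\theta_0\sim\mathcal N(0,\sigma_0^2I)$, with $\sigma_0=D^{-110}$. Let $T$ be the first time at which $\|F(\theta_t)\|\ge A:=8/\sqrt\varepsilon$. Then for every $j$, with probability at least $1-\varepsilon$, we have $T\le C\tau$ and the predictor $w_T^\top F(\cdot|\theta_T)$ has $\mathcal E\le\varepsilon$.*

The exponent 110 is not optimized. It costs only a constant factor in the number of steps. The proof occupies Sections 3.2 to 3.5. It uses a small constant $\delta\le1/32$ and a large constant $\Gamma$, both depending only on $\varepsilon$. The constant $C$ is chosen last.

### 3.2 Microscopic equations

For $w\in\mathbb R^m$ and $g,\theta\in\mathbb R^D$, define
$$(w\star g)^{(k)}=\langle u_k,w\rangle g^{(k)},\qquad[g]=\max_k|g^{(k)}|,$$
$$\|\theta\|^2:=\|F(\theta)\|^2=\max_{|v|=1}\sum_k\langle u_k,v\rangle^2|\theta^{(k)}|^2\le|\theta|^2 .$$
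Cauchy–Schwarz and (3.1) give the inequality on which the construction rests:
$$\|w\star g\|\le\sqrt2\,|w|\,[g].\tag{3.4}$$
Noise spread over all $p^2$ blocks thus moves the feature matrix by little more than the noise in a single block could.

For a given batch, let $X$ have rows $\phi(x_i)^\top/\sqrt N$ and let $y=(y_i/\sqrt N)_i$. Put $Z=XF(\theta)^\top$. With $\varrho$ the residual, one step of (2.1) reads
$$\varrho+Zw=y,\qquad w-Z^\top\varrho=0,\qquad\theta^+=\theta+\eta\;w\star X^\top\varrho.\tag{3.5}$$

We separate the signal from the bulk. Write $\theta=ae_j+\vartheta$ with $\vartheta_j=0$, and put $B=F(\vartheta)$ and $b=\|B\|$. If $u$ is the chirp of the block containing $j$, then
$$F(\theta)=aue_j^\top+B,\qquad Be_j=0,\qquad\max(|a|,b)\le\|\theta\|\le|a|+b.$$
Likewise write $y=z+\zeta$ with $z=Xe_j$, and put $h=X^\top z-e_j$ and $h'=X^\top\zeta$. We shall use three conditions on a batch. The last two refer to a given vector $\theta$.

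- **(H1)** Every column block of $X$ has norm at most 2, $|\zeta|\le2$, $[h]\le\delta$ and $[h']\le\delta$.
- **(H2)** $|Bh|+|Bh'|\le\delta b/(1+\eta)$.
- **(H3)** $|a|^{1/2}|XB^\top u|\le\Gamma b$.

Suppose that $\theta$ is determined before the batch is drawn. Appendix A shows that the three conditions then fail with conditional probabilities at most
$$\frac1D,\qquad\frac{8\kappa'm(1+\eta)^2}{N\delta^2},\qquad\frac{|a|}{\Gamma^2}\tag{3.6}$$
respectively. Here $\kappa'=3$ in the Gaussian case and $\kappa'=\kappa^2$ in the bounded case.

### 3.3 Emergence of the condensate

Initially $|a|$ is typically much smaller than $b$. We show that it catches up by the time $t_1=\lceil24\tau\rceil$, which satisfies $D^{24}\le(1+\eta)^{t_1}\le D^{26}$.

The linearization of (3.5) at $\theta=0$ is
$$\mathcal M\theta=\theta+\eta\,(F(\theta)g)\star g,\qquad g=X^\top y=e_j+h+h'.$$
Assume (H1) and (H2). Then $F(\theta)g=ag_ju+B(h+h')$, with $|g_j-1|\le2\delta$ and $[g-g_je_j]\le2\delta$. Put $\bar\eta=\eta/(1+\eta)$. By (3.4), the signal and bulk components of $\mathcal M\theta$ satisfy
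$$|a^+|\ge(1+\tfrac\eta2)|a|-2\delta\bar\eta\,b,\qquad b^+\le(1+\delta\bar\eta)\,b+6\delta\eta|a|.\tag{3.7}$$
We also have
$$\|\mathcal M\theta\|\le\bigl(1+\sqrt2(1+3\delta)(1+2\delta)\eta\bigr)\|\theta\|\le(1+\eta)^2\|\theta\|.\tag{3.8}$$

The inequalities (3.7) have two consequences.

1. The cone $\{b\le|a|\}$ is preserved. Inside it, $|a|$ is multiplied by at least $1+\eta/4\ge(1+\eta)^{1/4}$.
2. The quantity $b-|a|/2$ increases by at most $2\delta\bar\eta b$. Outside the cone it exceeds $b/2$, so there it is multiplied by at most $1+4\delta\bar\eta\le(1+\eta)^{1/8}$.

Let $\mathcal M_t$ be the linear map of batch $t$, and define
$$\bar\theta_t=\mathcal M_{t-1}\cdots\mathcal M_0\theta_0,\qquad\psi_t=\mathcal M_{t-1}\cdots\mathcal M_0e_j,\qquad\Delta_t=\theta_t-\bar\theta_t.$$
For every $t<t_1$, assume (H1), and (H2) for each of these three vectors. By item 1, $|a(\psi_{t_1})|\ge(1+\eta)^{t_1/4}$.

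We now use the random initialization, as in the analysis of Oja's algorithm in [15]. Given the batches, $a(\bar\theta_{t_1})$ is a centered Gaussian variable with standard deviation at least $\sigma_0|a(\psi_{t_1})|$. Hence, outside an event of probability $2/D$,
$$|a(\bar\theta_{t_1})|\ge\sigma_0D^{-1}(1+\eta)^{t_1/4}\ge\sigma_0D^5,\qquad|\theta_0|\le\sigma_0D.\tag{3.9}$$
If $\bar\theta_{t_1}$ were outside the cone, all earlier iterates would be outside it too. Item 2 would then give $|a(\bar\theta_{t_1})|\le2\sigma_0D(1+\eta)^{t_1/8}$. This contradicts (3.9), because $(1+\eta)^{t_1/8}\ge D^3$. So $\bar\theta_{t_1}$ lies in the cone.

It remains to compare with the true process. Since $\varrho=(I+ZZ^\top)^{-1}y$, we have $|\varrho|\le|y|\le4$ and $|\varrho-y|\le\|Z\|^2|y|$. Also $\|Z\|\le2\sqrt D\|\theta\|$ by (H1). For large $D$, (3.4) gives
$$\|\theta^+-\mathcal M\theta\|\le4\sqrt2\,\eta\|Z\|^3|y|^2\le D^3\|\theta\|^3 .$$
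By (3.8), $\|\bar\theta_t\|\le\sigma_0D^{53}$ for $t\le t_1$, and $\|\Delta_{t+1}\|\le(1+\eta)^2\|\Delta_t\|+D^3\|\theta_t\|^3$ for $t<t_1$. By induction,
$$\|\Delta_t\|\le t_1D^{55}(2\sigma_0D^{53})^3\le\sigma_0\qquad(t\le t_1).$$
The true process therefore satisfies
$$\|\theta_t\|\le D^{-50}\quad(t\le t_1),\qquad|a_{t_1}|\ge\sigma_0,\qquad b_{t_1}\le2|a_{t_1}|.\tag{3.10}$$

### 3.4 Dynamics with a condensate

For $t_1\le t<T$ we assume (H1), (H2) and (H3) for $\theta_t$. Put $q=b/|a|$, and consider one step at which $q\le2$.

We compare the solution of (3.5) with
$$\tilde w=\frac{a}{1+a^2}\,u,\qquad\tilde\varrho=\frac{z}{1+a^2}+\zeta .$$
With $\tilde h=h/(1+a^2)+h'$, we have $X^\top\tilde\varrho=e_j/(1+a^2)+\tilde h$, and
$$\tilde\varrho+Z\tilde w-y=\frac{a}{1+a^2}XB^\top u,\qquad Z^\top\tilde\varrho-\tilde w=a\tilde h_ju+B\tilde h .$$
The matrix of the linear system for $(\varrho,w)$ is the identity plus a skew-symmetric matrix, so its inverse has norm at most 1. Hence
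$$|\varrho-\tilde\varrho|,\ |w-\tilde w|\le|a|\,\omega,\qquad\omega:=4\delta+\Gamma q|a|^{1/2}.\tag{3.11}$$

Before time $T$ we have $|a|\le A$. If also $\omega\le1$, then $|w|\le2|a|$ and
$$\Bigl[X^\top\varrho-\frac{e_j}{1+a^2}\Bigr]\le2\delta+2|a|\omega\le3A\omega .$$
Using (3.4) once more,
$$\Bigl\|\theta^+-\theta-\frac{\eta a}{(1+a^2)^2}\,e_j\Bigr\|\le\eta|a|\omega\,(1+6\sqrt2A)\le10A\eta|a|\omega.\tag{3.12}$$
For the eigenvalue $c=a^2$, the main term is a discrete form of $\dot c=2c/(1+c)^2$. This is the leading part of the eigenvalue equation of [1] for a mode carrying the whole signal.

Set $c_A=\frac12(1+A^2)^{-2}$ and $C_1=10A/c_A$. Whenever $C_1\omega\le1$, (3.12) gives
$$|a^+|\ge(1+c_A\eta)|a|,\qquad b^+-b\le C_1\omega\,(|a^+|-|a|).\tag{3.13}$$
With $\lambda=1-|a|/|a^+|\in(0,1)$, the second inequality becomes
$$q^+\le(1-\lambda)q+\lambda C_1\omega.\tag{3.14}$$

We now fix the constants
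$$\Gamma^2=\frac{10A}{\varepsilon}\Bigl(3+\frac1{c_A\varepsilon}\Bigr),\qquad C_2=6C_1e^{3C_1\Gamma\sqrt A}.$$
Take $\delta$ small enough that $C_2\delta\le1$ and $C_1(4+\Gamma C_2\sqrt A)\delta\le1$, and put $a_*=(\delta/2\Gamma)^2$.

*First stage.* As long as $|a|\le a_*$ and $q\le2$, we have $\omega\le5\delta$, so $C_1\omega\le1$. By (3.14), the bound $q\le2$ propagates from (3.10). Summing (3.13) gives $b_t\le D^{-50}+5C_1\delta|a_t|$. So, for large $D$, we have $q\le6C_1\delta$ at the first time that $|a|>a_*$. The process cannot stop before that time, since $\|\theta\|\le3a_*<A$ until then.

*Second stage.* As long as $t<T$ and $q\le C_2\delta$, we again have $C_1\omega\le1$. Then (3.14) implies
$$q^+\le\max(q,4C_1\delta)\,\exp\bigl(C_1\Gamma\lambda|a|^{1/2}\bigr).$$
Each term $\lambda|a|^{1/2}$ is at most $2(|a^+|^{1/2}-|a|^{1/2})$, and also at most $\sqrt A$. Using the second bound for the last step only, these terms sum to at most $3\sqrt A$. By induction, $q\le C_2\delta$ up to and including time $T$.

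In both stages $|a|$ grows at each step by a factor at least $1+c_A\eta\ge(1+\eta)^{c_A}$. We conclude that
$$T\le\bar T:=t_1+\lceil111\tau/c_A\rceil,\qquad|a_T|\ge A/2,\qquad q_T\le C_2\delta.\tag{3.15}$$
Since $\tau\ge1/2$, we have $\bar T=O(\tau)$. The population matrix $FF^\top=a^2uu^\top+BB^\top$ now has one strong mode, which carries the signal, above a large gap. This is the configuration identified in [1] as ideal for generalization.

### 3.5 Test error

The final predictor is $\beta^\top\phi$ with $\beta=F(\theta_T)^\top w_T$, so $\mathcal E=|\beta-e_j|^2$. Batch $T$ is independent of $\theta_T$. In this subsection the constants in $O(\cdot)$ depend on $\varepsilon$ but not on $\delta$.

*Bounded case.* Since $\eta\le1$, (3.12) gives $|a_T|\le2A$. Assume (H1), (H2) and (H3) at time $T$ as well. Then (3.11) yields
$$|\beta-e_j|\le\|\theta_T\|\,|w_T-\tilde w|+\frac1{1+a_T^2}+q_T\le\frac4{A^2}+O(\delta).$$

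*Gaussian case.* A large last step may overshoot, so we argue differently. Let $V$ be spanned by $e_j$ and the rows of $F(\theta_T)$. By Appendix A, outside an event of probability $\varepsilon/4$,
$$\tfrac12|v|\le|Xv|\le2|v|,\qquad|\langle h',v\rangle|\le\delta|v|\qquad\text{for all }v\in V.\tag{3.16}$$
Compare the loss of $w_T$ with that of $u/a_T$, whose predictor is within $q_T$ of $e_j$. For $v=\beta-e_j$ this gives
$$\tfrac14|v|^2-2\delta|v|\le a_T^{-2}+4q_T^2+2\delta q_T .$$
Hence $|v|^2\le32/A^2+O(\delta^2)$.

In both cases $\mathcal E\le\varepsilon$ once $\delta$ is small enough.

*Probability of failure.* Follow the process until the first assumed condition fails. Condition (H1) is used at most $\bar T+1$ times and (H2) at most $3(\bar T+1)$ times. By (3.3) and (3.6), together they contribute at most $\varepsilon/4$ when $C$ is large.

For (H3), the values $|a_t|$ before time $T$ are at most $A$ and grow by a factor at least $1+c_A\varepsilon$. Including the term at time $T$ in the bounded case, their sum is at most $A(3+1/(c_A\varepsilon))$. By the choice of $\Gamma$, (H3) contributes at most $\varepsilon/10$.

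Adding $2/D$ for (3.9) and $\varepsilon/4$ for (3.16) completes the proof of Theorem 2. ∎

### 3.6 Special cases

The process uses $n=N(T+1)$ samples.

*Constant step.* For any fixed $\eta\in[\varepsilon,1]$ and $6\le m\le D^{1/3}$, we obtain $n=O(D\log^2D/m^2)$. For example, with $m=\lfloor2^{d/3}\rfloor$ features the process learns any parity of $d$ bits from $O(d^2\,2^{d/3})$ samples. By Theorem 1, no semi-lazy architecture and gradient method can do so with both $m$ and $n$ of smaller order than $2^{d/3}$.

*Large step.* In the Gaussian case with $m\le D^{1/3-\nu}$, take $1+\eta=(D/m^3)^{1/2}$. Then $\tau\le2/(3\nu)$, and $n=O(D/m^2)$ with a constant depending on $\varepsilon$ and $\nu$. This matches Theorem 1 up to a constant factor.

## 4 Stationary states of the learning process

### 4.1 Confinement to a fixed subspace

We now keep one training set of size $n$ and train to convergence. In this section we are in the Gaussian case. The input matrix $X\in\mathbb R^{n\times D}$ and the label vector $y\in\mathbb R^n$ are not normalized.

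The architecture is assumed *linear*: $F(x|\theta)=F(\theta)x$, where the $m\times D$ matrix $F(\theta)$ is an arbitrary linear function of $\theta$. This includes the free, block and chirp architectures, and any pattern of weight sharing. The predictor is $\beta^\top x$, with
$$\beta=\Phi(w)\theta,\qquad\Phi(w)=\sum_{a=1}^mw_a\Phi_a,\qquad\Phi_a\in\mathbb R^{D\times P}.$$

Add a weight decay $\frac{\alpha\gamma}{2n}|\theta|^2$ to the loss, with $\gamma>0$. The gradient in $\theta$ vanishes exactly when
$$\theta=\Phi(w)^\top X^\top(H_w+\gamma I)^{-1}y,\qquad H_w=X\Phi(w)\Phi(w)^\top X^\top.\tag{4.1}$$
Let $\mathcal S(X,y)$ be the closure of the set of the corresponding vectors $\beta$, over all $w\in\mathbb R^m$ and $\gamma>0$. It contains the predictor of every stationary point, and all their limits as $\gamma\to0$. It even allows $w$ to be chosen by an oracle that knows the signal and the data.

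**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For Gaussian inputs, every linear architecture and every $\bar n\ge C_0(n+m)$, there is a deterministic subspace $V\subset\mathbb R^D$ with $\dim V\le2m\bar n$ such that, with probability at least $1-2e^{-\bar n/100}$ over $X$,*
$$\operatorname{dist}(\beta,V)^2\le\frac{50\,|y|^2}{\bar n}\qquad\text{for all }y\in\mathbb R^n\text{ and all }\beta\in\mathcal S(X,y).$$

No bound on $P$, or on the norms or condition numbers of the $\Phi_a$, is required. The proof occupies the next two subsections.

### 4.2 A matrix-valued effective coupling

For a positive semidefinite $m\times m$ matrix $\Lambda$, define a propagator and a self-energy by
$$G=\Bigl(I+\sum_{a,b}\Lambda_{ab}\Phi_a\Phi_b^\top\Bigr)^{-1},\qquad\Sigma_{ab}=\operatorname{Tr}\bigl[\Phi_a^\top G\Phi_b\bigr].$$
Given an auxiliary bare coupling $\alpha_0>0$, consider the equation
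$$\Lambda=\Bigl(\frac{1}{\alpha_0}I+\frac1{\bar n}\Sigma\Bigr)^{-1}.\tag{4.2}$$
For $m=1$ this is the equation of [1] for the effective coupling with $\bar n$ samples. In general it is a matrix Dyson equation, of the kind met in operator-valued free probability [16]. We use it only to choose a norm on the last layer, in the spirit of Lewis's change of density [17].

Since $\Sigma\succeq0$, the right side of (4.2) maps the compact convex set $\{0\preceq\Lambda\preceq\alpha_0I\}$ continuously into itself. Brouwer's theorem gives a solution, which is positive definite. Put
$$|w|_\Lambda^2=w^\top\Lambda^{-1}w,\qquad\Psi(w)=G^{1/2}\Phi(w).$$
Then
$$\operatorname{Tr}[I-G]=\operatorname{Tr}[\Lambda\Sigma]\le m\bar n,\tag{4.3}$$
$$\|\Psi(w)\|_{\rm HS}^2+\frac{\bar n}{\alpha_0}|w|^2=\bar n\,|w|_\Lambda^2,\tag{4.4}$$
$$\|\Psi(w)\|\le|w|_\Lambda,\tag{4.5}$$
where HS denotes the Hilbert–Schmidt norm. The first two follow directly from (4.2). For the third, note that $ww^\top\preceq|w|_\Lambda^2\Lambda$, and that the map $Q\mapsto\sum Q_{ab}\Phi_a\Phi_b^\top$ preserves the semidefinite order. This gives $\Psi(w)\Psi(w)^\top\preceq|w|_\Lambda^2(I-G)$.

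Let $V_{\alpha_0}$ be spanned by the eigenvectors of $G$ with eigenvalue at most $1/2$. By (4.3),
$$\dim V_{\alpha_0}\le2m\bar n,\qquad\operatorname{dist}(\beta,V_{\alpha_0})^2\le2\beta^\top G\beta.\tag{4.6}$$

### 4.3 Self-induced ridge penalty

For a single kernel, a large number of weak modes acts as a ridge penalty [18]. We need this effect for all $w$ at once. The following lemma is proved in Appendix B.

**Lemma 4.** *Let $\Psi:\mathbb R^m\to\mathbb R^{D\times P}$ be linear, with $\|\Psi(w)\|\le|w|$. Let $Y$ be a standard Gaussian $n\times D$ matrix, and let $Y'$ be any fixed matrix of the same size. If $\bar n\ge C_0(n+m)$, then with probability at least $1-2e^{-\bar n/100}$,*
$$|\Psi(w)^\top(Y+Y')^\top v|\ge\sqrt{\bar n}/5$$
*for all unit vectors $v$ and all unit vectors $w$ such that $\|\Psi(w)\|_{\rm HS}^2\ge\bar n/2$.*

The rows of $XG^{-1/2}$ have covariance $G^{-1}\succeq I$. This matrix therefore has the law of $Y+Y'$, with $Y$ standard and $Y'$ independent of $Y$. Moreover $\Phi(w)^\top X^\top=\Psi(w)^\top(XG^{-1/2})^\top$. We apply the lemma conditionally on $Y'$, in a basis that is orthonormal for $|\cdot|_\Lambda$. Its hypothesis is (4.5). Let $\Omega_{\alpha_0}$ be the resulting event for $X$.

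On this event, take $w\ne0$ and $\gamma\ge\bar n|w|^2/\alpha_0$. One of the two terms on the left of (4.4) is at least $\bar n|w|_\Lambda^2/2$. If it is the first, the lemma bounds $H_w$ from below. If it is the second, then $\gamma\ge\bar n|w|^2_\Lambda/2$. In both cases
$$H_w+\gamma I\succeq\frac{\bar n}{25}|w|_\Lambda^2\,I .$$
From (4.1),
$$|\theta|^2\le y^\top(H_w+\gamma I)^{-1}y\le\frac{25|y|^2}{\bar n|w|_\Lambda^2}.$$
Combining this with (4.5) and (4.6),
$$\operatorname{dist}(\beta,V_{\alpha_0})^2\le2|\Psi(w)\theta|^2\le\frac{50|y|^2}{\bar n}.\tag{4.7}$$

It remains to remove the restriction on $\gamma$. Choose a sequence $\alpha_0\to\infty$ along which the projectors on $V_{\alpha_0}$ converge. Their limit projects on a subspace $V$ of dimension at most $2m\bar n$. With probability at least $1-2e^{-\bar n/100}$, infinitely many of the events $\Omega_{\alpha_0}$ occur along this sequence.

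Any given $w$ and $\gamma>0$ satisfy $\gamma\ge\bar n|w|^2/\alpha_0$ eventually, so (4.7) passes to the limit. The case $w=0$ is trivial, and the bound extends to the closure. This proves Theorem 3. ∎

### 4.4 Special cases

*Lower bound for all linear architectures.* Theorem 3 limits the gain of stationary states to a factor $m$.

**Corollary 5.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the following holds for Gaussian inputs and any linear architecture with $D\ge C_\varepsilon\,m(n+m)$. For at least $(1-\varepsilon)D$ signals $j$, with probability at least $1-\varepsilon$, every predictor in $\mathcal S(X,y)$ has $\mathcal E\ge1-\varepsilon$.*

*Proof.* By Markov's inequality, $|y|^2\le4n/\varepsilon$ with probability at least $1-\varepsilon/2$. Take for $\bar n$ a sufficiently large multiple of $n+m$, depending on $\varepsilon$. Then, with probability at least $1-\varepsilon$, all of $\mathcal S(X,y)$ lies within $\varepsilon/4$ of $V$.

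At most $32m\bar n/\varepsilon^2\le\varepsilon D$ indices have $|P_Ve_j|>\varepsilon/4$. For every other index, $|\beta-e_j|\ge1-\varepsilon/2$. ∎

*The block architecture attains this bound.* Take $m$ blocks of nearly equal size, so that $\beta^{(k)}=w_k\theta^{(k)}$, and let $\sigma=0$. Minimizing the two penalties at fixed $\beta$ gives a constant times $\sqrt\gamma\sum_k|\beta^{(k)}|$. The global minimizers thus solve a group Lasso. As $\gamma\to0$ they converge to the interpolant that minimizes $\sum_k|\beta^{(k)}|$, whenever it is unique.

If $n\ge C(D/m+\log m)$, this interpolant is $e_j$ with probability $1-O(e^{-cn})$, for absolute constants $C,c>0$. This is standard [19], and we recall the argument. Let $X_1$ be the column block containing $j$, and put $v=X_1(X_1^\top X_1)^{-1}e_j$. With the stated probability, $|v|\le2/\sqrt n$ and $|X_k^\top v|<1$ for all other blocks, which are independent of $v$. Every interpolant then satisfies
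$$1=v^\top X\beta\le\sum_k|\beta^{(k)}| .$$
Equality forces $\beta$ to be supported on the first block, and hence $\beta=e_j$.

## 5 Discussion

For $m\le D^{1/3}$, structure in the feature matrix can divide the sample complexity of the semi-lazy process by $m^2$, up to logarithms, and by no more. This quantifies the improvement envisaged in [1]. It also limits it: if $D$ is exponential in the input dimension, then $m$ or $n$ must be exponential too. To learn all $D$ signals efficiently, one has to leave the semi-lazy regime or use updates outside the span of the gradients, as coordinatewise adaptive methods do.

The chirp architecture suggests an interpretation of the two exponents. In the streaming process, sampling noise passes through the overlaps $\langle u_k,u\rangle$ twice, once when it is written into $\theta$ and once when it is read by $w$. Its effect is governed by $L\sum_k\langle u_k,u\rangle^4$, which is of order $D/m^2$. A stationary state instead feels the self-induced ridge $L\sum_k\langle u_k,u\rangle^2$, which is of order $D/m$. Theorem 3 shows that no other linear architecture avoids this loss on Gaussian inputs. It gives a polynomial counterpart to the observation in [1] that the early stage of learning helps while the late stage may not.

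Several questions remain open. We do not know whether the process (2.1) can attain the gain $m^2$ when $m\gg D^{1/3}$, which would require fewer samples than features. Theorem 2 treats signals made of a single element of the orthonormal system, and sparse combinations would be the next case. Theorem 3 does not cover non-Gaussian inputs, a fixed offset $F_0$, or a last layer refitted on new data after convergence.

## Appendix A. Estimates on a batch

We use two standard Gaussian facts.

- A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It deviates from its mean by $t$ on a given side with probability at most $e^{-t^2/2}$.
- The singular values of a standard Gaussian $N\times L$ matrix, with $L\le N$, lie within $\sqrt L+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

*Condition (H1), Gaussian case.* Given $z$, the coordinates of $h$ other than $h_j=|z|^2-1$ are independent $\mathcal N(0,|z|^2/N)$. Given $\zeta$, the coordinates of $h'$ are independent $\mathcal N(0,|\zeta|^2/N)$. By (3.3), $L/N$ is as small as we wish. Each of the $O(p^2)$ inequalities in (H1) therefore fails with probability $O(e^{-c\delta^2N})$, for an absolute $c>0$. Since $N\ge CD^{1/3}$, the total is at most $1/D$.

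*Condition (H1), bounded case.* Apply Hoeffding's inequality to the coordinates of $h$. Given the inputs, those of $h'$ are Gaussian with variance at most $\kappa^2/N$. With probability at least $1-D^{-2}$, all these coordinates are at most $C_\kappa\sqrt{\log D/N}$ in absolute value. By (3.3), this gives $[h],[h']\le\delta$.

The Gram matrix of a column block is a sum of independent positive semidefinite matrices of norm at most $\kappa^2L/N$, and its mean is $I$. By the matrix Chernoff bound [20], its norm exceeds 4 with probability at most $L(e^3/4^4)^{N/(\kappa^2L)}$. Finally, $|\zeta|>2$ has probability at most $e^{-N/2}$. A union bound concludes.

*Condition (H2).* The vectors $h$ and $h'$ are centered. Their covariances are at most $N^{-1}\mathbb E[\phi_j^2\phi\phi^\top]$ and $\sigma^2N^{-1}I$, hence at most $\kappa'N^{-1}I$. So $\mathbb E|Bh|^2$ and $\mathbb E|Bh'|^2$ are at most $\kappa'mb^2/N$. Markov's inequality gives the second bound in (3.6).

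*Condition (H3).* By orthonormality, $\mathbb E|XB^\top u|^2=|B^\top u|^2\le b^2$. Markov's inequality gives the third bound in (3.6).

*The bounds (3.16).* The subspace $V$ is independent of the batch and has dimension at most $m+1$. By (3.3), $m/N$ is as small as we wish. The first bound follows from the singular value estimate. The second follows from $\mathbb E|P_Vh'|^2\le(m+1)/N$ and Markov's inequality.

## Appendix B. Uniform lower bound on the kernel matrices

The shift $Y'$ in Lemma 4 can be arbitrarily large, so an ordinary net of the spheres is not sufficient. We use a covering bound that does not depend on the ambient dimension. Its proof combines Dudley's random selection argument [22] with Warren's theorem [21]. The latter states that $\ell\ge d$ real polynomials of degree at most 2 in $d$ variables take at most $(8e\ell/d)^d$ sign patterns in $\{\pm1\}^\ell$.

**Covering bound.** *Let $Q$ be a polynomial map of degree at most 2 from $\mathbb R^d$ to a Euclidean space, and let $0<\epsilon<1$. Any $\epsilon$-separated subset of the intersection of $Q(\mathbb R^d)$ with the unit ball has at most $e^{C(\epsilon)d}$ points.*

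*Proof.* Take $M\ge2$ such points, and a random affine function $x\mapsto\langle g,x\rangle+g_0$ with standard Gaussian coefficients. Two points $x,x'$ receive opposite signs with probability $1/\pi$ times the angle between $(x,1)$ and $(x',1)$. The sine of this angle is at least $|x-x'|/2$, so the probability is at least $\epsilon/7$.

By a union bound over pairs, there exist $\ell=\lceil14\epsilon^{-1}\log M\rceil$ affine functions that give the $M$ points distinct sign patterns in $\{\pm1\}^\ell$. If $\ell<d$, then $\log M<d$. Otherwise, compose these functions with $Q$ and apply Warren's theorem. With $t=d^{-1}\log M$, it gives $e^t\le8e(14t/\epsilon+1)$, so $t\le C(\epsilon)$. ∎

**Proof of Lemma 4.** Define two linear maps on $\mathbb R^m\otimes\mathbb R^n$ by
$$\mathcal Y(w\otimes v)=\bar n^{-1/2}\Psi(w)^\top Y^\top v,\qquad\mathcal Y'(w\otimes v)=\bar n^{-1/2}\Psi(w)^\top Y'^\top v .$$
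Call $\xi=w\otimes v$ *admissible* if $|w|=|v|=1$ and $\|\Psi(w)\|_{\rm HS}^2\ge\bar n/2$. We must show that $|(\mathcal Y+\mathcal Y')\xi|\ge1/5$ for all admissible $\xi$.

The lemma places no upper bound on $\|\Psi(w)\|_{\rm HS}$, so we first change the norm. Put
$$|w|_1^2=\tfrac12|w|^2+\tfrac1{2\bar n}\|\Psi(w)\|_{\rm HS}^2 .$$
Choose a basis orthonormal for $|\cdot|$ in which this quadratic form is diagonal. In this basis $\bar n^{-1}\|\Psi(w)\|_{\rm HS}^2=\sum_a\mu_aw_a^2$, with $\mu_a\ge0$. In Section 4.3, (4.4) gives $\mu_a\le1$ for all $a$. We treat that case first and reduce the general case to it at the end.

*Upper bound on $\mathcal Y$.* For fixed unit vectors $w,v$, the norm $|\mathcal Y(w\otimes v)|$ is an $\bar n^{-1/2}$-Lipschitz function of the standard Gaussian vector $Y^\top v$. Its mean is at most 1, so it exceeds 2 with probability at most $e^{-\bar n/2}$.

Take $1/4$-nets of the two spheres. Outside an event of probability $9^{m+n}e^{-\bar n/2}$, we get $|\mathcal Y(w\otimes v)|\le4|w||v|$ for all $w,v$. By the singular value decomposition, $|\mathcal Y\xi|\le6|\xi|$ for every tensor $\xi$ of rank at most 2.

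*Lower bound at one point.* For fixed admissible $\xi$, the variable $|(\mathcal Y+\mathcal Y')\xi|$ has second moment at least $1/2$ and variance at most $1/\bar n$. Its mean is thus at least $3/5$ when $C_0$ is large. It falls below $2/5$ with probability at most $e^{-\bar n/50}$.

*Lower bound at all points.* If $|\mathcal Y'\xi|>5$, the upper bound on $\mathcal Y$ already gives $|(\mathcal Y+\mathcal Y')\xi|\ge1$. For the remaining admissible $\xi$, the points $(\xi,\mathcal Y'\xi)$ lie in a ball of radius 6 and in the image of a quadratic map of $m+n$ variables. By the covering bound, this set contains a $1/35$-net of size $e^{C(m+n)}$, which does not depend on $Y$.

Outside an event of probability $e^{C(m+n)-\bar n/50}$, the lower bound $2/5$ holds on the net. Approximating $\xi$ by a point of the net gives
$$|(\mathcal Y+\mathcal Y')\xi|\ge\frac25-\frac6{35}-\frac1{35}=\frac15 .$$
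For large $C_0$, each of the two exceptional events has probability at most $e^{-\bar n/100}$. This proves the lemma when all $\mu_a\le1$, which is the only case used in Theorem 3.

*General $\mu_a$.* Repeat the three steps with $w$ normalized by $|w|_1=1$, and with the tensor norm built from $|\cdot|_1$. Now $\|\Psi(w)\|\le\sqrt2$ and $\|\Psi(w)\|_{\rm HS}^2\le2\bar n$, so the first step holds with constants multiplied by $\sqrt2$. Put $\varsigma(w)=\max\bigl(|w|,\sqrt{2/\bar n}\,\|\Psi(w)\|_{\rm HS}\bigr)$. For $w$ in an admissible direction the maximum is its second argument, and $1\le\varsigma(w)\le2$.

The second step, applied to $\Psi(w)/\varsigma(w)$, gives the lower bound $\frac25\varsigma(w)\ge\frac25$ with the same probability. In the third step, replace the cutoff 5 by 7 and use a net of radius $1/100$. This yields $|(\mathcal Y+\mathcal Y')(w\otimes v)|\ge3/10$. Since $|w|\le\sqrt2$, this is at least $|w|/5$, and the lemma follows by homogeneity. ∎
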